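\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Rates for Transfer Operators\\ from Unpaired Batches of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a joint law from $N$ independent batches of $M$ pairs whose pairing has been lost. Beier, Bi, Sarrazin, Schmitzer and Steidl minimize a tractable inference functional over densities built from entropic transport kernels. They prove consistency for fixed $M$ and fixed regularization $\varepsilon$, without a rate. We prove a finite-sample risk bound for this estimator which is uniform in $M$ and does not require the marginals to be known. It gives consistency in the joint limit $(\varepsilon,N)\to(0,\infty)$ for every square-integrable density. For positive $\beta$-H\"older densities, $\beta\le1$, with $d$-dimensional marginals, it gives the minimax rate $N^{-\beta/(2\beta+2d)}$. For the limiting kernels with $\varepsilon=0$ no density is needed, and the estimator adapts to concentrated laws. In particular, a number of batches of order $\log M$ suffices to recover a Lipschitz map at the rate which is optimal for $NM$ paired samples.
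\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on a product $\X\times\Y$ of compact metric spaces, with marginals $\mu$ and $\nu$. It may describe the positions of a particle at two successive times. If $\pi=p\cdot(\mu\otimes\nu)$, then $p$ is the kernel of the transfer operator $u\mapsto\int p(x,\cdot)u(x)\dd\mu(x)$. When many indistinguishable particles move at once, $\pi$ has to be estimated from data of the following kind.

\begin{assumption}[Unpaired batches]\label{asp}
The pairs $(x^i_j,y^i_j)$, $i=1,\dots,N$, $j=1,\dots,M$, are i.i.d.\ with law $\pi$. Before observation, the points $y^i_1,\dots,y^i_M$ of each batch are reordered by an independent uniform permutation.
\end{assumption}

\paragraph{Consistency of the inference functional.}
The exact likelihood of such data is a product of permanents. Beier et al.\ \cite{B} replace it by
\begin{equation}\label{eq:J}
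J^N_M(q):=-\frac1{NM}\sum_{i=1}^N\sum_{j=1}^M\log\Big(\frac1M\sum_{k=1}^Mq(x^i_k,y^i_j)\Big)
\end{equation}
and minimize over mixtures of entropic transport kernels with regularization $\varepsilon$. Their main result \cite[Sections 3.3 and 4.2]{B} is the $\Gamma$-convergence of this problem as $N\to\infty$, with $M$ and $\varepsilon$ fixed. The limiting hypothesis space is a compact set of positive continuous functions, and $p$ is recovered if it belongs to this set. They leave open the rate of convergence, the joint limit $(\varepsilon,N)\to(0,\infty)$ and the behaviour for large $M$. Recovery of deterministic systems, such as their double gyre example, is not covered either, since then $\pi$ has no density.

\paragraph{Broken samples and aggregate data.}
A single batch is a broken random sample in the sense of \cite{DFG}. The problem of detecting dependence in it is studied in \cite{BH,JWX}. The closest quantitative result is due to Bi, Schmitzer and Stier \cite{BSS}. They obtain the rate $N^{-1/2}$, uniformly for large $M$, in a fixed smooth parametric family of bounded densities with known marginals. They use a different pseudo-likelihood because it is easier to analyze than \eqref{eq:J}, see \cite[Remark 1.5]{BSS}. On a fixed finite state space, the problem is that of estimating a Markov chain from aggregate counts, see \cite{BS} and the references there.

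\paragraph{Contribution.}
We keep the functional \eqref{eq:J} and both hypothesis spaces used in \cite{B}, and replace the qualitative convergence by the following statements.
\begin{enumerate}
\item[i)] Our main result, Theorem \ref{thm:main}, is an oracle inequality for the $L^1$ error which holds for all $N$, $M$ and $\varepsilon$ with one universal constant. It gives consistency in the joint limit for every $p\in L^2(\mu\otimes\nu)$, and minimax rates on H\"older classes, uniformly in $M$ (Corollary \ref{cor:joint}).
\item[ii)] For $\varepsilon=0$, the constrained estimator is consistent for \emph{every} $\pi$. If there are $K$ cells of comparable mass and each receives its mass from about $s$ cells, then
\[
N\gg s^2\qquad\text{and}\qquad NM\gg sK
\]
are necessary and, up to a logarithm, sufficient for recovering the transition matrix (Theorem \ref{thm:sparse} and Proposition \ref{prop:lower}). For Lipschitz maps, the loss of the pairing does not affect the rate once $N\ge C\log(NM)$ (Corollary \ref{cor:map}).
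\end{enumerate}
The construction in \cite{B} leaves the anchor points of the kernels and their weights to the user. We take anchors which do not depend on the data, and the weights of Definition \ref{def:Q}.

\paragraph{Outline of the paper.}
Section \ref{sec:not} fixes the notation. Section \ref{sec:fun} contains two finite-sample inequalities for the inference functional. We use them in Section \ref{sec:ker} to prove the main theorem, and in Section \ref{sec:sing} we treat laws without a density. Lower bounds follow in Section \ref{sec:low}. Section \ref{sec:emml} shows that finitely many EMML steps suffice, and Section \ref{sec:con} lists what remains open. One technical proof is deferred to Appendix \ref{app}.

\section{Notation}\label{sec:not}

We write $n:=NM$, $[K]:=\{1,\dots,K\}$ and $\mu(f):=\int f\dd\mu$. For functions on $\X\times\Y$, $\|\cdot\|_r$ is the norm of $L^r(\mu\otimes\nu)$. For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute entries. The empirical measure of $x^i_1,\dots,x^i_M$ is $\mu^N_i$, and $\mu^N$, $\nu^N$ are the empirical measures of all $x^i_j$ and all $y^i_j$. For a function $q$ on $\X\times\Y$ we put
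\[
q^i(y):=\mu^N_i\big(q(\cdot,y)\big),\qquad\text{so that}\qquad nJ^N_M(q)=-\sum_{i,j}\log q^i(y^i_j).
\]
This expression is invariant under the permutations in Assumption \ref{asp}, so we may use the true pairing in the proofs. For $f,g\ge0$ on $\Y$, let $\KL(f|g):=\int\kl(f|g)\dd\nu$, where $\kl(a|b):=a\log(a/b)-a+b$. Recall that $(\sqrt a-\sqrt b)^2\le\kl(a|b)\le(a-b)^2/b$.

A measure is \emph{$d$-regular} if balls of radius $r\le1$ centered in its support have mass comparable to $r^d$. Regular marginals are assumed to have full support. The positive constants $c,C$ may change from line to line, and $\lesssim$, $\asymp$ hide such constants.

We use the following standard inequalities, see \cite{BLM,LT}. For independent centered $\zeta_j$ and $r\ge2$, the inequalities of Marcinkiewicz--Zygmund and Rosenthal state that
\begin{gather}
\E\Big|\sum\zeta_j\Big|\ge\tfrac13\,\E\Big(\sum\zeta_j^2\Big)^{1/2},\qquad
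\E\Big|\sum\zeta_j\Big|^r\le(Cr)^{r/2}\,\E\Big(\sum\zeta_j^2\Big)^{r/2},\label{eq:MZ}\\
\E\Big|\sum\zeta_j\Big|^r\le\Big(Cr\sum\E\zeta_j^2\Big)^{r/2}+(Cr)^r\sum\E|\zeta_j|^r.\label{eq:Ros}
\end{gather}
If $\sum_j\E|\zeta_j|^k\le k^kvb^{k-2}$ for all integers $k\ge2$, then Bernstein's inequality gives
\begin{equation}\label{eq:Bern}
\Big\|\sum\zeta_j\Big\|_{L^r(\PP)}\le C(\sqrt{rv}+rb).
\end{equation}
Finally, let $(F_i,L_i,u_i)$ be independent triples, where $u_i$ is a real process and $F_i$ is an $L_i$-Lipschitz function with $F_i(0)=0$. With independent random signs $\varsigma_i$, symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT} give
\begin{equation}\label{eq:contr}
\Big\|\sup_t\Big|\sum_i\big(F_i(u_i(t))-\E F_i(u_i(t))\big)\Big|\Big\|_{L^r(\PP)}
\le4\Big\|\sup_t\Big|\sum_i\varsigma_iL_iu_i(t)\Big|\Big\|_{L^r(\PP)}.
\end{equation}

\section{Finite-sample properties of the inference functional}\label{sec:fun}

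In this section $\pi=p\cdot(\mu\otimes\nu)$, and all constants are universal. Let $(v_k)_{k\in[K]}$ and $(w_l)_{l\in[L]}$ be measurable partitions of unity on $\X$ and $\Y$, and set
\[
q_\theta(x,y):=\sum_{k,l}\theta_{kl}v_k(x)w_l(y),\qquad\theta\in\R^{K\times L}_{\ge0}.
\]
We fix $\theta^0\ge0$, write $q_0:=q_{\theta^0}$ and define
\[
\ell(\theta):=-nJ^N_M(q_\theta)-M\sum_i\nu(q^i_\theta),\qquad
G(\theta):=M\sum_i\int\Big(\sqrt{q^i_\theta}-\sqrt{q^i_0}\Big)^2\dd\nu .
\]
The function $\ell$ is concave and $G$ is convex.

\subsection{A likelihood inequality}

Although \eqref{eq:J} is not a likelihood, it satisfies the exponential moment bound of one. This follows from the classical comparison of independent variables with i.i.d.\ variables having the averaged law, cf.\ \cite{Hoe}. We integrate this bound over the parameter, as in \cite{Zh}, and compare the volumes of homothetic convex sets. The latter idea appears in \cite{BK}, and for Hellinger balls of mixtures in \cite{CLMQZ}.

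\begin{lemma}\label{lem:lik}
Let $A:=M\sum_i\KL(p^i|q^i_0)$ be finite. Then, conditionally on all $x^i_j$,
\[
W:=\sup_{\theta\ge0}\big\{\ell(\theta)-\ell(\theta^0)+G(\theta)/64\big\}\ge0
\qquad\text{satisfies}\qquad\E W\le5A+CKL .
\]
\end{lemma}

\begin{proof}
We subtract $\sum_{i,j}\log p^i(y^i_j)-n$ from $\ell$, which does not change $W$. Then
$-\E\ell(\theta)=M\sum_i\KL(p^i|q^i_\theta)$. Let $m:=KL$. By monotone convergence, we may restrict $\theta$ to a cube $\Theta=[0,R]^m$ containing $\theta^0$.

1. The $y^i_j$ are conditionally independent with densities $p(x^i_j,\cdot)$, whose average over $j$ is $p^i$. By the inequality of arithmetic and geometric means,
\[
\E\prod_j\sqrt{(q^i_\theta/p^i)(y^i_j)}\le\Big(\int\sqrt{q^i_\theta p^i}\dd\nu\Big)^M
\le\exp\Big(M\int\sqrt{q^i_\theta p^i}\dd\nu-M\Big).
\]
Hence $\E e^{\ell(\theta)/2}\le e^{-H(\theta)/2}$, where $H(\theta):=M\sum_i\int(\sqrt{q_\theta^i}-\sqrt{p^i})^2\dd\nu\ge G(\theta)/2-A$.

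2. The set $\Theta_t:=\{\theta\in\Theta:G(\theta)\le tm\}$ has positive volume $|\Theta_t|$ for $t>0$. By convexity, $\Theta_t\subset\theta^0+t(\Theta_1-\theta^0)$ for $t\ge1$. Therefore $I:=\int_\Theta e^{\ell/2+G/8}\dd\theta$ satisfies
\begin{equation}\label{eq:I}
\E I\le e^{A/2}\int_\Theta e^{-G/8}\dd\theta
=e^{A/2}\int_0^\infty\frac m8e^{-tm/8}|\Theta_t|\dd t\le e^{A/2}\,9^m|\Theta_1|.
\end{equation}

3. Fix $\theta\in\Theta$. For $\zeta\in\Theta_1$, put $\omega:=(\theta^0+\zeta)/2$ and $\theta':=(\theta+\omega)/2$. Then $G(\omega)\le m/2$ and $2\ell(\theta')\ge\ell(\theta)+\ell(\omega)$. From $|\sqrt a-\sqrt b|\le4|\sqrt{(a+b)/2}-\sqrt b|$ and the triangle inequality we get $\sqrt{G(\theta)}\le4\sqrt{G(\theta')}+5\sqrt{G(\omega)}$, so that $G(\theta)\le32G(\theta')+25m$. The points $\theta'$ fill a subset of $\Theta$ of volume $4^{-m}|\Theta_1|$. We restrict the integral $I$ to this subset and apply Jensen's inequality, which yields
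\begin{equation}\label{eq:sup}
\ell(\theta)+\frac{G(\theta)}{64}\le4\log\frac I{|\Theta_1|}+Cm-\frac1{|\Theta_1|}\int_{\Theta_1}\ell(\omega)\dd\zeta .
\end{equation}
The right-hand side does not depend on $\theta$.

4. Young's inequality $az\le\kl(a|b)+b(e^z-1)$ with $z=-\log t$ shows for $t\ge1/2$ that
\[
\kl(a|tb)\le2\kl(a|b)+b(t-1)^2/t\le2\kl(a|b)+6\big(\sqrt{tb}-\sqrt b\big)^2.
\]
We apply this to $q^i_\omega\ge q^i_0/2$. Where $q^i_0=0$, we have $p^i=0$ a.e., and the resulting bound is trivial. Thus $-\E\ell(\omega)\le2A+3m$. Now take expectations in \eqref{eq:sup}, and use \eqref{eq:I} and $-\E\ell(\theta^0)=A$.
\end{proof}

\subsection{From batch averages to densities}

Averaging over a batch shrinks a centered function by a factor of order $M^{-1/2}$. The factor $M$ in $G$ compensates for this, which is why our bounds do not depend on $M$.

\begin{lemma}\label{lem:curv}
There is a random variable $Z\ge0$ with $\E Z^2\le CK/N$ such that, for all $\theta\ge0$,
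\[
\|q_\theta-q_0\|_1\le10\Big(\frac{G(\theta)}N\,(\mu^N\otimes\nu)(q_\theta+q_0)\Big)^{1/2}
+Z\int\|(q_\theta-q_0)(\cdot,y)\|_{L^2(\mu)}\dd\nu(y).
\]
\end{lemma}

\begin{proof}
For $g\in\operatorname{span}(v_k)$, let $S_i(g):=\sqrt M(\mu^N_i-\mu)(g)$ and $a(g):=\frac{\sqrt M}N\sum_i|\mu^N_i(g)|$. With suprema over all such $g$ with $\|g\|_{L^2(\mu)}\le1$, put
\[
Z_1:=\sup\frac1N\Big|\sum_i\big(|S_i(g)|-\E|S_i(g)|\big)\Big|,\qquad Z_2:=\sup\frac1N\Big|\sum_iS_i(g)\Big|.
\]
Expansion in an orthonormal basis gives $\E Z_2^2\le K/N$ and, after \eqref{eq:contr}, $\E Z_1^2\le16K/N$. We have $\sqrt M|\mu(g)|\le a(g)+Z_2\|g\|_{L^2(\mu)}$. Moreover, \eqref{eq:MZ} implies
\[
\tfrac13\|g-\mu(g)\|_{L^1(\mu)}\le\E|S_1(g)|\le a(g)+\sqrt M|\mu(g)|+Z_1\|g\|_{L^2(\mu)}.
\]
Hence $\|g\|_{L^1(\mu)}\le7a(g)+Z\|g\|_{L^2(\mu)}$ with $Z:=3Z_1+4Z_2$. We apply this to $g=(q_\theta-q_0)(\cdot,y)$ and integrate over $y$. The claim follows from $|u-v|\le|\sqrt u-\sqrt v|\sqrt{2(u+v)}$ and the Cauchy--Schwarz inequality.
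\end{proof}

\section{Convergence rates with entropic transport kernels}\label{sec:ker}

\subsection{Hypothesis spaces and risk bound}

\begin{definition}[Hypothesis spaces and estimator]\label{def:Q}
Given anchors $\tilde x_1,\dots,\tilde x_K\in\X$ and $\varepsilon>0$, let
\[
v_k(x):=\frac{\exp(-\dist^2(x,\tilde x_k)/\varepsilon)}{\sum_{k'}\exp(-\dist^2(x,\tilde x_{k'})/\varepsilon)},\qquad\tilde\mu_k:=\mu^N(v_k).
\]
For $\varepsilon=0$, let $v_k$ be the indicator of the Voronoi cell $\X_k$ of $\tilde x_k$, with ties broken by a fixed rule. Define $w_l$, $\tilde\nu_l$, $\Y_l$ likewise from anchors $\tilde y_1,\dots,\tilde y_L$. We set
\[
Q^N_1:=\Big\{q_\theta:\theta\ge0,\ \sum_{k,l}\tilde\mu_k\theta_{kl}\tilde\nu_l=1\Big\},\qquad
Q^N_2:=\Big\{q_\theta:\theta\ge0,\ \sum_l\theta_{kl}\tilde\nu_l=1\text{ for all }k\Big\}.
\]
An \emph{estimator} over $Q^N\in\{Q^N_1,Q^N_2\}$ is a measurable choice of $\hat q=q_{\hat\theta}\in Q^N$ with $J^N_M(\hat q)\le\inf_{Q^N}J^N_M+1/n$. We write $\hat\xi_{kl}:=\tilde\mu_k\hat\theta_{kl}\tilde\nu_l$.
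\end{definition}

For $\varepsilon>0$, the function $v_k(x)/\tilde\mu_k$ has the form $\exp([\phi(x)+\psi_k-\dist^2(x,\tilde x_k)]/\varepsilon)$. It integrates to one against $\mu^N$ and against $\tilde\mu:=\sum_k\tilde\mu_k\delta_{\tilde x_k}$. It is therefore the entropic transport kernel between these two measures. Consequently, $Q^N_1$ and $Q_2^N\subset Q_1^N$ are the unconstrained and constrained spaces of \cite[Section 4.3]{B}. Our weights are a smooth version of the nearest-neighbour weights used in \cite[Section 6.3]{B}.

We measure the size of these spaces by
\[
D:=\frac K{\mu_*}+\frac L{\nu_*},\qquad\mu_*:=\min_k\mu(v_k),\quad\nu_*:=\min_l\nu(w_l).
\]
Note that $D\ge K^2+L^2\ge KL$.

\begin{theorem}[Risk bound, uniform in the batch size]\label{thm:main}
Let $\pi=p\cdot(\mu\otimes\nu)$ with $p\in L^2(\mu\otimes\nu)$. Let $\theta^0$ be any matrix with entries in $[b_0,b_1]\subset(0,\infty)$ such that
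\begin{equation}\label{eq:marg}
\sum_l\theta^0_{kl}\,\nu(w_l)=1\ \text{ for all }k,\qquad\sum_k\mu(v_k)\,\theta^0_{kl}=1\ \text{ for all }l.
\end{equation}
Then, for all $N,M\ge1$ and $\varepsilon\ge0$, every estimator over $Q^N_1$ or $Q^N_2$ satisfies
\[
\mathcal R:=\E\min\{1,\|\hat q-p\|_1\}\le C\bigg(\frac{\|p-q_{\theta^0}\|_2}{\sqrt{b_0}}+\frac{b_1}{b_0}\sqrt{\frac DN}\bigg)
\]
with a universal constant $C$.
\end{theorem}

\begin{proof}
By \eqref{eq:marg} we have $b_0\le1\le b_1$. Let $b:=b_1/b_0$, $\tau:=\|p-q_0\|_2$ and $\tau_i:=\|p^i-q^i_0\|_{L^2(\nu)}$. Since $(p-q_0)(\cdot,y)$ has $\mu$-mean zero, $\E\tau_i^2=\tau^2/M$. Hence $\E A\le N\tau^2/b_0$ in Lemma \ref{lem:lik}.

1. \emph{A feasible competitor.} Put $e_k:=\sum_l\theta^0_{kl}\tilde\nu_l-1=(\nu^N-\nu)(\sum_l\theta^0_{kl}w_l)$, so that $\E e_k^2\le b_1^2/n$. Let $\mathcal E$ be the event that
\[
\tilde\mu_k\ge\mu(v_k)/2,\qquad\tilde\nu_l\ge\nu(w_l)/2,\qquad|e_k|\le b_0/2\qquad\text{for all }k,l.
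\]
Chebyshev's inequality gives $\PP(\mathcal E^c)\le8b^2D/n$, and therefore $\PP(\mathcal E^c)\le Cb\sqrt{D/N}$. On $\mathcal E$, the matrix $(\theta^0_{kl}-e_k)_{k,l}$ defines an element $q_1$ of $Q^N_2$, with $q_1^i=q_0^i-\sum_ke_k\mu_i^N(v_k)$.

Let $r_0:=\frac1N\sum_iq^i_0$. Then $\nu(r_0)=1$ and $\sum_k\tilde\mu_ke_k=(\nu^N-\nu)(r_0)$. Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, we obtain on $\mathcal E$
\begin{equation}\label{eq:comp}
nJ^N_M(q_1)-nJ^N_M(q_0)\le n(\nu^N-\nu)(r_0)+R,
\end{equation}
where
\[
R:=\sum_k|e_kU_k|+\frac n{b_0^2}\sum_ke_k^2,\qquad
U_k:=\sum_{i,j}\mu^N_i(v_k)\Big(\frac1{q^i_0(y^i_j)}-1\Big).
\]
Given the $x^i_j$, the variance of $U_k$ is at most $n/b_0^2$. Its conditional mean is $M\sum_i\mu^N_i(v_k)\int(p^i-q^i_0)/q^i_0\dd\nu$, which is at most $M\sum_i\tau_i/b_0$ in absolute value. Thus $\|U_k\|_{L^2(\PP)}\le\sqrt n(1+\sqrt N\tau)/b_0$, and
\[
\E R\le Kb(1+\sqrt N\tau)+Kb^2\le N\tau^2+3b^2K^2 .
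\]

2. \emph{The empirical normalization.} Let $\hat r:=\frac1N\sum_i\hat q^i$ and $\hat G:=G(\hat\theta)$. Since $\hat q\in Q^N_1$, we have $\nu^N(\hat r)=1$. We combine this with $nJ^N_M(\hat q)\le nJ^N_M(q_1)+1$ and \eqref{eq:comp} to get, on $\mathcal E$,
\begin{equation}\label{eq:basic}
\ell(\theta^0)-\ell(\hat\theta)\le1+R+n(\nu-\nu^N)(\hat r-r_0).
\end{equation}
Both $\hat r$ and $r_0$ are non-negative combinations of the $w_l$. Their normalizations imply $r_0\le1/\nu_*$ and, on $\mathcal E$, $\hat r\le2/\nu_*$ and $\nu(\hat r)\le2$. By joint convexity of the squared Hellinger distance,
\[
\|\hat r-r_0\|_{L^2(\nu)}\le3\nu_*^{-1/2}\big\|\sqrt{\hat r}-\sqrt{r_0}\big\|_{L^2(\nu)}\le3\big(\hat G/(n\nu_*)\big)^{1/2}.
\]
Let $Z'$ be the norm of the linear form $\nu-\nu^N$ on $\operatorname{span}(w_l)\subset L^2(\nu)$. Then $\E Z'^2\le L/n$, and the last term of \eqref{eq:basic} is at most $\hat G/128+CnZ'^2/\nu_*$. On the other hand, $\hat G/64\le W+\ell(\theta^0)-\ell(\hat\theta)$. Lemma \ref{lem:lik} now gives
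\begin{equation}\label{eq:G}
\E[\hat G\,1_{\mathcal E}]\le C\big(\E W+1+\E R+L/\nu_*\big)\le C\big(N\tau^2/b_0+b^2D\big).
\end{equation}

3. \emph{Conclusion.} A non-negative combination $g$ of the $v_k$ satisfies $\|g\|_{L^2(\mu)}\le\mu(g)/\sqrt{\mu_*}$, because each $v_k$ does. On $\mathcal E$ we have $\|\hat q\|_1\le4$ and $(\mu^N\otimes\nu)(\hat q+q_0)\le3$. So Lemma \ref{lem:curv} yields
\[
\|\hat q-q_0\|_1\le10\big(3\hat G/N\big)^{1/2}+5Z/\sqrt{\mu_*}\qquad\text{on }\mathcal E.
\]
We take expectations using \eqref{eq:G}, and add $\PP(\mathcal E^c)$ and $\|q_0-p\|_1\le\tau$.
\end{proof}

\subsection{The joint limit}

We now let the anchors and $\varepsilon$ depend on $N$. Denote by $\mathcal H(\beta,B)$ the set of densities with $p\ge1/B$ and H\"older norm $\|p\|_{C^\beta}\le B$.

\begin{corollary}[Joint limit]\label{cor:joint}
The following holds for all estimators over $Q^N_1$ or $Q^N_2$.
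\begin{itemize}
\item[i)] Let $p\in L^2(\mu\otimes\nu)$ and let the anchors be $h$-dense. If $h^2+\varepsilon\log(KL)\to0$ and $D/N\to0$, then $\sup_M\mathcal R\to0$.
\item[ii)] Let $\mu,\nu$ be $d$-regular and $p\in\mathcal H(\beta,B)$ with $0<\beta\le1$. Let the anchors be maximal $h$-separated sets with $h=N^{-1/(2\beta+2d)}$, and let $0\le\varepsilon\le h^2$. Then
\[
\sup_M\mathcal R\le CN^{-\beta/(2\beta+2d)}.
\]
\item[iii)] Let $\mu=\nu$ be uniform on $(\R/\Z)^d$ and $p\in\mathcal H(\beta,B)$ with any $\beta>0$. For $N\ge2$, take $\varepsilon=(N^{-1}\log^dN)^{1/(\beta+d)}$ and the grid of mesh $1/m$ with $m=\lceil(\varepsilon^{-1}\log N)^{1/2}\rceil$. Then $\sup_M\mathcal R\le C(N^{-1}\log^dN)^{\beta/(2\beta+2d)}$.
\end{itemize}
The constants depend only on $\beta$, $B$, $d$ and the regularity constants.
\end{corollary}

\begin{proof}
For $f\in L^2(\mu\otimes\nu)$, let $\theta_{kl}(f)$ be the mean of $f$ with respect to the normalized measure $(v_k\mu)\otimes(w_l\nu)$, and let $Sf:=q_{\theta(f)}$. Bounds on $f$ carry over to $\theta(f)$. If both marginal integrals of $f$ equal one, then $\theta(f)$ satisfies \eqref{eq:marg}.

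Draw $x\sim\mu$, then $k$ with probability $v_k(x)$, and then $x'\sim v_k\mu/\mu(v_k)$. Independently, do the same on $\Y$. Then $Sf(x,y)=\E[f(x',y')|x,y]$, and $(x,k)$ and $(x',k)$ have the same law. Hence $S$ is a contraction on $L^2$, and for $\beta\le1$
\begin{equation}\label{eq:bias}
\|Sf-f\|_2\le C\|f\|_{C^\beta}\rho^\beta,\qquad\rho^2:=\E\dist^2(x,\tilde x_k)+\E\dist^2(y,\tilde y_l).
\end{equation}
Since Lipschitz functions are dense, $Sf\to f$ in $L^2$ for every $f$ as $\rho\to0$.

i) The vector $(v_k(x))_k$ minimizes $\sum_ka_k\dist^2(x,\tilde x_k)+\varepsilon\sum_ka_k\log a_k$ over the simplex. Hence $\rho^2\le2h^2+\varepsilon\log(KL)\to0$. Fix $b_0\in(0,1)$. Averaging $p$ over a fine finite product partition gives a bounded $p'\ge0$ with the same marginal integrals and $\|p-p'\|_2\le b_0$. Theorem \ref{thm:main} with $\theta^0=\theta((1-b_0)p'+b_0)$ yields $\limsup_N\sup_M\mathcal R\le C\sqrt{b_0}\,(1+\|p\|_2)$. Now let $b_0\to0$.

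ii) By regularity, $K,L\asymp h^{-d}$, and a ball of radius $jh$, $j\ge1$, contains at most $Cj^d$ anchors. If $\tilde x_{k_0}$ is the anchor of the Voronoi cell of $x$, then $\varepsilon\le h^2$ implies
\[
v_k(x)\le v_{k_0}(x)\exp\big(1-\dist^2(x,\tilde x_k)/h^2\big).
\]
Summation over $k$ gives $v_{k_0}(x)\ge c$ and $\rho\le Ch$. Each Voronoi cell contains an open ball of radius $h/2$, so $\mu_*,\nu_*\gtrsim h^d$ and $D\lesssim h^{-2d}$. Theorem \ref{thm:main} with $\theta^0=\theta(p)$ and \eqref{eq:bias} give $\mathcal R\lesssim h^\beta+h^{-d}N^{-1/2}$.

iii) We may assume that $N$ is large. The Gaussian defining $v_k$ differs from its periodization by $O(e^{-1/(4\varepsilon)})$. Since $\varepsilon m^2\ge\log N$, Poisson summation gives, uniformly in $x$ and in $j\in\Z^d$ with $|j|\le\varepsilon^{-1/2}\le m/2$,
\begin{equation}\label{eq:Poi}
\sum_ke^{2\pi\mathrm ij\cdot\tilde x_k}v_k(x)=e^{-\pi^2\varepsilon|j|^2}e^{2\pi\mathrm ij\cdot x}+O(N^{-2}).
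\end{equation}
Let $\chi$ be smooth, even, supported in the unit ball of $\R^{2d}$ and equal to one near zero. Let $g$ and $f$ arise from $p$ by the Fourier multipliers $\chi(\sqrt\varepsilon j)$ and $e^{\pi^2\varepsilon|j|^2}\chi(\sqrt\varepsilon j)$, $j\in\Z^{2d}$. These are convolutions at scale $\sqrt\varepsilon$ with Schwartz kernels of integral one, and all higher moments of the first kernel vanish. Thus $\|g-p\|_\infty\lesssim\varepsilon^{\beta/2}$ and $1/(2B)\le f\le2B$.

Put $\theta^0_{kl}:=f(\tilde x_k,\tilde y_l)$. Then \eqref{eq:marg} holds, because $\mu(v_k)=m^{-d}$ and $f$ has degree less than $m$ and marginal integrals one. Since $f$ has $O(\varepsilon^{-d})=O(N)$ bounded Fourier coefficients, \eqref{eq:Poi} gives $\|q_{\theta^0}-g\|_\infty\lesssim1/N$. Finally, $D=2m^{2d}$, so $\sqrt{D/N}\asymp\varepsilon^{\beta/2}$ and Theorem \ref{thm:main} applies.
\end{proof}

\section{Laws without a density}\label{sec:sing}

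In this section $\pi$ is arbitrary and $\varepsilon=0$. The target is $\xi_{kl}:=\pi(\X_k\times\Y_l)$, or the associated Ulam matrix $P_{kl}:=\xi_{kl}/\mu(\X_k)$. Cells of measure zero are discarded. Let $X_{ik}$ and $Y_{il}$ count the points of batch $i$ in $\X_k$ and $\Y_l$. With $X_i:=(X_{ik})_k$, we put
\[
\ell_l(\theta):=\sum_i\big(Y_{il}\log\langle X_i,\theta\rangle-\langle X_i,\theta\rangle\big),\qquad\theta\in\R^K_{\ge0}.
\]
For $\hat P_{kl}:=\hat\theta_{kl}\tilde\nu_l$, the sum $\sum_l\ell_l(\hat P_{\cdot l})$ equals $-nJ^N_M(\hat q)$ up to a term depending only on the data. For an estimator over $Q^N_2$, this sum is within $1$ of its maximum over all stochastic matrices, since mass in a column with $\tilde\nu_l=0$ can be moved elsewhere without loss. For an estimator over $Q^N_1$, it is within $1$ of its maximum over all non-negative matrices, since optimal rescaling of a matrix produces the normalization of $Q^N_1$.

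\subsection{Arbitrary laws}

\begin{proposition}\label{prop:all}
For every $\pi$ and all $N,M$, an estimator over $Q^N_2$ satisfies $\E\|\hat\xi-\xi\|_1\le C\sqrt{KL/N}$ with a universal constant $C$.
\end{proposition}

\begin{proof}
We apply Section \ref{sec:fun} to the cell labels. Their law has density $\theta^0_{kl}=P_{kl}/\nu(\Y_l)$, so $A=0$. For $\theta_{kl}:=\hat P_{kl}/\nu(\Y_l)$ we have $\ell(\theta)\ge\ell(\theta^0)-1$, and Lemma \ref{lem:lik} gives $\E G(\theta)\le CKL$. In Lemma \ref{lem:curv}, we have $(\mu^N\otimes\nu)(q_\theta+q_0)=2$, and the last integral equals $\sum_l(\sum_k\mu(\X_k)(\hat P-P)^2_{kl})^{1/2}\le\sqrt{2L}$. Hence $\E\sum_{k,l}\mu(\X_k)|\hat P_{kl}-P_{kl}|\le C\sqrt{KL/N}$. It remains to add $\E\sum_k|\tilde\mu_k-\mu(\X_k)|\le\sqrt{K/n}$.
\end{proof}

Suppose that the anchors are $h$-dense with $h\to0$ and $KL/N\to0$. Then the expected Wasserstein distance between $\sum_{k,l}\hat\xi_{kl}\delta_{(\tilde x_k,\tilde y_l)}$ and $\pi$ tends to zero, uniformly in $\pi$ and $M$.

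\subsection{Concentrated laws and deterministic systems}

For concentrated laws, far fewer than $KL$ batches suffice. The reason is that a sign constraint can replace a sparsity penalty. This effect is known for non-negative least squares \cite{SH} and for mixture weights in topic models \cite{BBSW}. Here we need it for a multinomial design, uniformly in the number $M/K$ of points per cell.

\begin{assumption}[Concentration]\label{asp:s}
There are $\kappa\ge1$ and $s\in[K]$ such that all $\mu(\X_k)$ and $\nu(\Y_l)$ lie in $[1/(\kappa K),\kappa/K]$, every column of $\xi$ has at most $s$ non-zero entries, and all entries are at most $\kappa/(sK)$. We set $\alpha:=1/2$ if all non-zero entries are also at least $1/(\kappa sK)$, and $\alpha:=1/4$ otherwise.
\end{assumption}

\begin{theorem}[Adaptation to concentrated laws]\label{thm:sparse}
Under Assumption \ref{asp:s}, there are $c,C$ depending only on $\kappa$ with the following property. If $\delta\in(0,1)$ and
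\[
\Lambda:=\Big(\frac{s^2}N+\frac{sK}{NM}\Big)\log\frac{2K}\delta\le c,
\]
then, with probability at least $1-\delta$, all estimators over $Q^N_1$ or $Q^N_2$ satisfy $\|\hat\xi-\xi\|_1\le C\Lambda^\alpha$. Those over $Q^N_1$ also satisfy $\max_l\|\hat\xi_{\cdot l}-\xi_{\cdot l}\|_1\le C\Lambda^\alpha/K$.
\end{theorem}

The estimator uses neither $s$ nor the support of $\xi$. The bound improves with $M$ until $M\approx K/s$ and then saturates, in qualitative agreement with the experiments in \cite[Section 6.1]{B}. The proof rests on the next lemma, which is shown in Appendix \ref{app}.

\begin{lemma}\label{lem:col}
In the setting of Theorem \ref{thm:sparse}, let $\sigma:=\min\{M/K,1/s\}$. With probability at least $1-\delta$, we have $\max_k|\tilde\mu_k/\mu(\X_k)-1|\le C\Lambda^{1/2}\le1$ and
\[
\ell_l(\theta)-\ell_l(P_{\cdot l})\le N\sigma\Lambda^\alpha\big(C\Lambda^\alpha-c\|\theta-P_{\cdot l}\|_1\big)\qquad\text{for all }l\in[L],\ \theta\in\R^K_{\ge0}.
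\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Note that $N\sigma\Lambda^{2\alpha}\ge N\sigma\Lambda\ge\log2$. Over $Q^N_1$ the columns decouple, so $\ell_l(\hat P_{\cdot l})\ge\ell_l(P_{\cdot l})-1$ for each $l$. The lemma then gives $\|\hat P_{\cdot l}-P_{\cdot l}\|_1\lesssim\Lambda^\alpha$. Over $Q^N_2$ we first sum over $l$ and obtain $\|\hat P-P\|_1\lesssim L\Lambda^\alpha$. The claims follow from $L\asymp K$ and
\[
\|\hat\xi_{\cdot l}-\xi_{\cdot l}\|_1\le\max_k\tilde\mu_k\,\|\hat P_{\cdot l}-P_{\cdot l}\|_1+C\Lambda^{1/2}\nu(\Y_l).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:map}
Let $\mu,\nu$ be $d$-regular and let the anchors be maximal $h$-separated sets, $h\le1$.
\begin{itemize}
\item[i)] If $\pi$ is $m$-regular with $d\le m\le2d$, then Theorem \ref{thm:sparse} applies with
\[
\Lambda\asymp\Big(\frac{h^{-2(m-d)}}N+\frac{h^{-m}}{NM}\Big)\log\frac2{h\delta}.
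\]
\item[ii)] Let $\pi=(\mathrm{id},T)_\#\mu$ with $T$ Lipschitz. For an estimator over $Q^N_1$, put $\hat T:=\tilde y_{l(k)}$ on $\X_k$, where $l(k)$ maximizes $l\mapsto\hat\xi_{kl}$. There is $C_1$ such that, for $n\ge2$, $N\ge C_1\log n$ and $h=(C_1n^{-1}\log n)^{1/d}$,
\[
\sup_x\dist\big(\hat T(x),T(x)\big)\le C\Big(\frac{\log(NM)}{NM}\Big)^{1/d}
\]
with probability at least $1-1/n$.
\end{itemize}
The constants depend only on $d$ and on the regularity and Lipschitz constants.
\end{corollary}

\begin{proof}
i) The cells have mass $\asymp h^d\asymp1/K$, and $\xi_{kl}\lesssim h^m$. Fix $l$. For each $k$ with $\xi_{kl}>0$, pick a point of the support of $\pi$ in $\X_k\times\Y_l$. The balls of radius $h$ around these points have mass $\gtrsim h^m$ and bounded overlap. They lie in $\{(x,y):\dist(y,\tilde y_l)\le2h\}$, which has mass $\lesssim h^d$. So each column, and by symmetry each row, has at most $Ch^{d-m}$ non-zero entries. Thus Assumption \ref{asp:s} holds with $s=\min\{K,\lceil Ch^{d-m}\rceil\}$.

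ii) The measure $\pi$ is $d$-regular. With $\delta=1/n$, part i) gives $\Lambda\lesssim1/C_1$. So all entries of $\hat\xi-\xi$ are at most $CC_1^{-1/4}/K$ in absolute value. Each row of $\xi$ has boundedly many non-zero entries, and hence contains an entry of size at least $c/K$. For large $C_1$, it follows that $\xi_{k,l(k)}>0$ for all $k$. Then $T$ maps some point of $\X_k$ into $\Y_{l(k)}$, and the error on $\X_k$ is at most $(1+2\operatorname{Lip}T)h$.
\end{proof}

\section{Lower bounds}\label{sec:low}

We use an identity of Bai and Hsing \cite{BH}, in the form of \cite[Theorem 1 and Remark 1]{JWX}. Let $1=\lambda_0\ge\lambda_1\ge\dots$ be the singular values of a kernel $p$ of finite rank, and let $\PP_p$ be the law of one observed batch. Then $\int(\mathrm d\PP_p/\mathrm d\PP_1)^2\dd\PP_1$ is the coefficient of $z^M$ in $\prod_{k\ge0}(1-z\lambda_k^2)^{-1}$. This coefficient is at most $\prod_{k\ge1}(1-\lambda_k^2)^{-1}$. Since $\sum_{k\ge1}\lambda_k^2=\|p-1\|_2^2$, Jensen's inequality gives for all $M$
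\begin{equation}\label{eq:BH}
\KL(\PP_p|\PP_1)\le2\|p-1\|_2^2\qquad\text{if }\|p-1\|^2_2\le1/2.
\end{equation}

\begin{proposition}\label{prop:lower}
The following bounds hold for every method of estimation, even if the marginals are known. The constants do not depend on $N$ and $M$.
\begin{itemize}
\item[i)] Let the marginals be uniform on $(\R/\Z)^d$, and let $\beta>0$, $B\ge2$. Then $\mathcal R\ge cN^{-\beta/(2\beta+2d)}$ for some $p\in\mathcal H(\beta,B)$.
\item[ii)] Let $\X=\Y=[K]$, and let $s$ be an even divisor of $K$ with $sK\ge64$. For some $\xi$ satisfying Assumption \ref{asp:s} with $\kappa=2$ and $\alpha=1/2$,
\[
\E\|\hat\xi-\xi\|_1\ge c\min\Big\{1,\frac{s^2}N+\frac{sK}{NM}\Big\}^{1/2}.
\]
\item[iii)] Let $d\ge2$ and let $n$ be large. For some volume-preserving $2$-Lipschitz map $T$ of $(\R/\Z)^d$, the uniform error is at least $c(n^{-1}\log n)^{1/d}$ with probability at least $1/3$. This holds even if the pairing is observed.
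\end{itemize}
\end{proposition}

\begin{proof}
Consider parameters indexed by $z\in\{\pm1\}^I$ with $I\ge16$, whose mutual distances are at least $a\le1$ times the fraction of differing signs. Suppose that their data laws are within KL divergence $I/32$ of one fixed law. By the Varshamov--Gilbert bound, there are $e^{I/8}$ sign vectors which differ pairwise in at least $I/4$ places. Fano's inequality then bounds the maximal risk from below by $ca$, see \cite{Mas}.

i) Let $\psi\ne0$ be smooth with mean zero and support in $(0,1)^d$. For $m:=\lceil4N^{1/(2\beta+2d)}\rceil$, let $\psi_k$, $k\in[m^d]$, be disjointly supported translates of $\psi(m\,\cdot)$. For small $c_0$, the functions
\[
p_z(x,y):=1+c_0m^{-\beta}\sum_{k,l}z_{kl}\psi_k(x)\psi_l(y)
\]
lie in $\mathcal H(\beta,B)$ and have uniform marginals. Here $I=m^{2d}$ and $a\asymp m^{-\beta}$. By \eqref{eq:BH}, the divergence of $N$ batches is at most $Cc_0^2Nm^{-2\beta}\le I/32$.

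ii) Let $\xi_z$ be block diagonal with $K/s$ blocks of size $s\times s$. Tile the blocks by the $2\times2$ matrices
\[
\frac1{sK}\begin{pmatrix}1+az_t&1-az_t\\1-az_t&1+az_t\end{pmatrix},\qquad t\in[I],\quad I=sK/4,\quad a\le1/2.
\]
Given the block labels of all points, a batch splits into independent broken samples, one for each occupied block. The law of the labels does not depend on $a$ or $z$. By \eqref{eq:BH}, the divergence from the model with $a=0$ is at most $2Na^2\min\{M,K/s\}$. This is at most $I/32$ if $a^2=c\min\{1,s^2/N+sK/(NM)\}$.

iii) Choose $I\asymp1/v$ disjoint balls of volume $v=\log n/(4n)$ and radius $r\asymp v^{1/d}$. Let $T$ be the identity outside these balls. In each ball, an independent fair coin decides whether $T$ is the identity or a twist. The twist rotates the first two coordinates about the center by the angle $1-\varrho/r$, where $\varrho$ is the distance from the center. It preserves volume, is $2$-Lipschitz, and moves some point by $cr$.

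A given ball contains no sample with probability $(1-v)^n\ge n^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one. The coin of an empty ball is independent of the data, so the error there is at least $cr/2$ with conditional probability at least $1/2$.
\end{proof}

\section{EMML iterates}\label{sec:emml}

Definition \ref{def:Q} allows an optimization error of $1/n$. We check that the algorithms of \cite[Section 5]{B} reach this accuracy in a known number of steps. The argument is the telescoping one of Csisz\'ar and Tusn\'ady \cite{CT}, on which the convergence proof in \cite{B} is also based.

After deleting empty cells, the objective in the variables $\zeta_{kl}=\tilde\mu_k\theta_{kl}\tilde\nu_l$ has the form $F(\zeta)=-\frac1n\sum_{t=1}^n\log(A\zeta)_t$ with a non-negative matrix $A$. One step computes
\[
u_{t,kl}:=\frac{A_{t,kl}\zeta_{kl}}{n(A\zeta)_t},\qquad z_{kl}:=\sum_tu_{t,kl}.
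\]
It returns $\zeta^+:=z$ for $Q^N_1$, and $\zeta^+_{kl}:=\tilde\mu_kz_{kl}/\sum_{l'}z_{kl'}$ for $Q^N_2$. We start from $\zeta^{(0)}_{kl}=1/(KL)$ and $\zeta^{(0)}_{kl}=\tilde\mu_k/L$, respectively.

\begin{proposition}
It holds $F(\zeta^{(r)})-\min F\le\log(KL)/(r+1)$. Hence our upper bounds apply to every iterate with $r\ge n\log(KL)$.
\end{proposition}

\begin{proof}
Let $\zeta^*$ be a minimizer, with associated $u^*$ and $z^*$. By the KKT conditions, $z^*=\zeta^*$ for $Q^N_1$, and the rows of $z^*$ are proportional to those of $\zeta^*$ for $Q^N_2$. Hence $V(\zeta):=\sum z^*_{kl}\log(\zeta^*_{kl}/\zeta_{kl})$ is non-negative on the feasible set, and $V(\zeta^{(0)})\le\log(KL)$. For $Q^N_1$ we have $V(\zeta^+)=\KL(z^*|z)$. For $Q_2^N$, the divergence between the row sums is subtracted from this value. In both cases, the log-sum inequality gives
\[
V(\zeta^+)\le\KL(z^*|z)\le\KL(u^*|u)=V(\zeta)+F(\zeta^*)-F(\zeta).
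\]
We sum over the iterations and use that $F(\zeta^{(r)})$ is non-increasing \cite[Section 5]{B}.
\end{proof}

\section{Conclusion and outlook}\label{sec:con}

The estimator of \cite{B} admits risk bounds which are uniform in the batch size. On H\"older classes it attains the minimax rate, up to a logarithm for $\beta>1$, and in the worst case a batch is worth as much as one pair. For Lipschitz maps, a batch is worth as much as its $M$ pairs once there are logarithmically many batches.

Three points remain open. Our anchors are independent of the data and carry the weights of Definition \ref{def:Q}; other weights would require control of the Sinkhorn potentials. For singular laws we have treated only $\varepsilon=0$. Finally, the exponent $\alpha=1/2$ in Theorem \ref{thm:sparse} is optimal by Proposition \ref{prop:lower}, but we do not know whether the exponent $1/4$ in the presence of small entries can be improved.

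\appendix
\section{Proof of Lemma \ref{lem:col}}\label{app}

All constants depend only on $\kappa$. Put $a_k:=\mu(\X_k)$, $\lambda:=M/K$, $\omega:=\sqrt{\lambda\sigma}$ and $t:=\log(2K/\delta)$. Then
\[
\omega\le\min\{\lambda,\sqrt\lambda\},\qquad\Lambda\asymp\frac{st}{N\sigma}.
\]
We call an event \emph{likely} if it fails with probability at most $\delta/(4L)$. By Bernstein's inequality and $Kt/n\le\Lambda$, the bound on $\tilde\mu_k/a_k$ in the lemma is likely. Below we use three further likely events for each column.

Fix $l$ and drop it from $\ell_l$ and $Y_{il}$. Let $\theta^*:=P_{\cdot l}$ and let $S$ be its support. By Assumption \ref{asp:s}, $|S|\asymp s$ and $\theta^*\lesssim1/s$. The mean $\bar\theta$ of $\theta^*$ over $S$ with weights $a_k$ satisfies $\bar\theta\asymp1/s$. Define
\[
\eta:=1,\ \ \theta^\circ:=\theta^*\quad\text{if }\alpha=\tfrac12,\qquad
\eta:=\sqrt\Lambda,\ \ \theta^\circ:=(1-\eta)\theta^*+\eta\bar\theta1_S\quad\text{if }\alpha=\tfrac14.
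\]
In both cases $\sqrt{\Lambda/\eta}=\Lambda^\alpha$ and $\|\theta^\circ-\theta^*\|_1\lesssim\Lambda^\alpha$. Let
\[
H_i:=\sum_{k\in S}X_{ik},\qquad\tau:=\E H_i\asymp\lambda s,\qquad m^*_i:=\langle X_i,\theta^*\rangle,\qquad m^\circ_i:=\langle X_i,\theta^\circ\rangle.
\]
Then $m^*_i\le2m^\circ_i$ and $m^\circ_i\gtrsim\eta H_i/s$. Given $X_i$, the count $Y_i$ is a sum of $H_i$ independent Bernoulli variables with total mean $m^*_i$. We set
\[
\rho_i:=(Y_i-m^*_i)/m^\circ_i,\qquad\chi_i:=(m^*_i-m^\circ_i)^2/m^\circ_i,
\]
both being zero if $H_i=0$.

\paragraph{Step 1: a norm comparison.}
Let $\|\Delta\|_X:=\E|\langle X_1,\Delta\rangle|/\omega$. Clearly $M|\langle a,\Delta\rangle|\le\omega\|\Delta\|_X$. We claim that
\begin{equation}\label{eq:norm}
\|\Delta\|_1\lesssim\|\Delta\|_X\qquad\text{if }\Delta_k\ge0\text{ for all }k\notin S.
\end{equation}
The variable $\langle X_1,\Delta\rangle$ is a sum of $M$ i.i.d.\ terms. We center them and apply \eqref{eq:MZ}, and then use the inequalities of Cauchy--Schwarz and Jensen. This gives
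\[
7\omega\|\Delta\|_X\ge\E\Big(\sum_kX_{1k}\Delta_k^2\Big)^{1/2}
\ge\E\frac{\sum_{k\in S}X_{1k}|\Delta_k|}{\sqrt{\max\{H_1,1\}}}
\ge\frac{M\sum_{k\in S}a_k|\Delta_k|}{\sqrt{1+\tau}}\gtrsim\omega\|\Delta_S\|_1 .
\]
The sign condition implies $\lambda\|\Delta_{S^c}\|_1\lesssim M|\langle a,\Delta\rangle|+\lambda\|\Delta_S\|_1$. Since $\omega\le\lambda$, this proves \eqref{eq:norm}.

\paragraph{Step 2: a pointwise bound.}
Let $R:=C_0\Lambda^\alpha$ and $\gamma:=c_0R\omega/\lambda$. We will choose first $c_0\le1/8$ small, then $C_0$ large, and then the bound on $\Lambda$ so small that $R\le1$. The constants in Steps 2--4 do not depend on $c_0$ and $C_0$. Consider
\[
\mathcal D:=\{\Delta\in\R^K:\Delta\ge-\theta^\circ/2,\ \|\Delta\|_X\le R\}.
\]
For $z\ge-1/2$, the function $\varphi(z):=z-\log(1+z)$ satisfies $\log^2(1+z)\le4\varphi(z)$ and $\varphi(z)/2\ge\min\{z^2,|z|\}/8\ge\gamma|z|-2\gamma^2$. Let $\Delta\in\mathcal D$ and $u_i:=\langle X_i,\Delta\rangle$. If $H_i>0$, then with $z=u_i/m^\circ_i$,
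\begin{align*}
Y_i\log(1+z)-u_i&=(Y_i-m^*_i)\log(1+z)+(m^*_i-m^\circ_i)\log(1+z)-m^\circ_i\varphi(z)\\
&\le F_i(u_i)+2\chi_i+2\gamma^2m^\circ_i,
\end{align*}
where $F_i(u):=(Y_i-m^*_i)\log(1+u/m^\circ_i)-\gamma|u|$. If $H_i=0$, then $Y_i=0$ and $u_i\ge0$, and the batch contributes $-u_i\le F_i(u_i)$ with $F_i(u):=-\gamma|u|$. Hence
\begin{equation}\label{eq:point}
\ell(\theta^\circ+\Delta)-\ell(\theta^\circ)\le\sum_iF_i(u_i)+2\sum_i\chi_i+2\gamma^2\sum_im^\circ_i .
\end{equation}
The first sum has mean $-c_0N\sigma R\|\Delta\|_X$. When $\tilde\mu_k\le2a_k$ for all $k$, the last term is at most $C\gamma^2N\lambda=Cc_0^2N\sigma R^2$.

\paragraph{Step 3: the empirical process.}
Let $V_{ik}:=X_{ik}-Ma_k$ for $k\in[K]$, and $V_{i0}:=\omega$. By Step 1, $u_i=\sum_{k=0}^K\Delta_kV_{ik}$, where $\Delta_0:=M\langle a,\Delta\rangle/\omega$ and $\sum_{k=0}^K|\Delta_k|\lesssim R$. The function $F_i$ is $(2|\rho_i|+\gamma)$-Lipschitz on $[-m_i^\circ/2,\infty)$. We claim that $W_{ik}:=(2|\rho_i|+\gamma)V_{ik}$ satisfies
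\begin{equation}\label{eq:mom}
\E|W_{ik}|^j\le(Cj)^j\sigma(s/\eta)^{j-1},\qquad j\ge2.
\end{equation}
We drop the indices. By \eqref{eq:Ros},
\begin{equation}\label{eq:V}
\E|V|^j\le C^j\big((j\lambda)^{j/2}+j^j\lambda\big).
\end{equation}
Since $\gamma^2\le\sigma/\lambda\le1$ and $\sigma\le1$, this gives $\E|\gamma V|^j\le(Cj)^j\sigma$. Given $X$ with $H>0$, the $j$-th absolute moment of $Y-m^*$ is at most $H^{j-2}m^*$. By \eqref{eq:MZ}, it is also at most $(Cj)^{j/2}H^{j/2-1}m^*$. Therefore
\[
\E\big[|\rho|^j\,\big|\,X\big]\le C^j(s/\eta)^{j-1}\psi,\qquad\psi:=\min\{1,j/H\}^{j/2},
\]
and it remains to show that $\E[\psi|V|^j]\le(Cj)^j\sigma$. If $\lambda s\le1$, then $\sigma=\lambda\le1$ and this follows from \eqref{eq:V}.

Now let $\lambda s>1$, so that $\sigma=1/s\asymp\lambda/\tau$. On $\{H\ge\tau/2\}$, we have both $\psi\le(2j/\tau)^{j/2}$ and $\psi\le2j/\tau$. We use these bounds for the two terms of \eqref{eq:V}, respectively, and obtain a contribution of at most $(Cj)^j\sigma$. On $\{H<\tau/2\}$ we use $\psi\le e^{\tau/2-H}$, whose expectation is at most $e^{\tau/2-(1-1/e)\tau}\le e^{-\tau/8}$. Under the probability measure with density proportional to $e^{-H}$, the count $X_k$ is binomial with mean at most $eMa_k$. By \eqref{eq:Ros}, the $j$-th absolute moment of $V$ under this measure is at most $C^j(\lambda^j+j^j\lambda)$. So this contribution is at most
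\[
C^je^{-\tau/8}(\lambda^j+j^j\lambda)\le(Cj)^j\big((\lambda/\tau)^j+\lambda/\tau\big)\le(Cj)^j\sigma .
\]
This proves \eqref{eq:mom}.

Take $r\asymp t$ with $r\ge2$ and $e^{-r}\le\delta/(4L)$. Then $(K+1)^{1/r}\lesssim1$. By \eqref{eq:contr}, \eqref{eq:Bern} and \eqref{eq:mom},
\[
\Big\|\sup_{\Delta\in\mathcal D}\Big|\sum_i\big(F_i(u_i)-\E F_i(u_i)\big)\Big|\Big\|_{L^r(\PP)}
\lesssim R\Big(\sqrt{\frac{tN\sigma s}\eta}+\frac{ts}\eta\Big)\lesssim N\sigma R\Lambda^\alpha .
\]
By Markov's inequality, it is likely that the supremum is at most $CN\sigma R\Lambda^\alpha$.

\paragraph{Step 4: the cost of replacing $\theta^*$ by $\theta^\circ$.}
This step is needed only for $\alpha=1/4$. We have $\chi_i\lesssim\eta s\langle X_i,\theta^*-\bar\theta1_S\rangle^2/H_i$. Given $H_i>0$, the inner product is a sum of $H_i$ independent centered variables bounded by $C/s$. Hoeffding's inequality gives $\E[e^{cs\chi_i/\eta}|H_i]\le2$, and hence
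\[
\E e^{cs\chi_i/\eta}\le1+\PP(H_i>0)\le e^{Cs\sigma}.
\]
By the Chernoff bound, it is likely that $\sum_i\chi_i\lesssim\eta(N\sigma+t/s)\lesssim N\sigma\Lambda^{2\alpha}$.

Furthermore, $\E[z^{Y_i}|X_i]\le e^{m^*_i(z-1)}$ for $z>0$. With $z=m_i^\circ/m_i^*$, this gives $\E e^{\ell(\theta^\circ)-\ell(\theta^*)}\le1$. So it is likely that
\begin{equation}\label{eq:shift}
\ell(\theta^\circ)-\ell(\theta^*)\le Ct\le CN\sigma\Lambda^{2\alpha}.
\end{equation}

\paragraph{Step 5: conclusion.}
On the intersection of the likely events, \eqref{eq:point} yields for all $\Delta\in\mathcal D$
\begin{align*}
\ell(\theta^\circ+\Delta)-\ell(\theta^\circ)
&\le N\sigma\big(-c_0R\|\Delta\|_X+Cc_0^2R^2+CR\Lambda^\alpha+C\Lambda^{2\alpha}\big)\\
&\le c_0N\sigma R\big(R/2-\|\Delta\|_X\big),
\end{align*}
provided $c_0$ is small and $C_0$ is large. For an arbitrary $\theta\ge0$, put $\Delta:=\theta-\theta^\circ$ and $b:=\min\{1/2,R/\|\Delta\|_X\}$. Then $b\Delta\in\mathcal D$, and concavity of $\ell$ gives
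\[
\ell(\theta)-\ell(\theta^\circ)\le b^{-1}\big(\ell(\theta^\circ+b\Delta)-\ell(\theta^\circ)\big)\le c_0N\sigma R\big(R-\|\Delta\|_X/2\big).
\]
Together with \eqref{eq:norm}, \eqref{eq:shift} and $\|\theta^\circ-\theta^*\|_1\lesssim\Lambda^\alpha$, this is the claimed inequality. We have used at most $3L+1\le4L$ likely events, so the total failure probability is at most $\delta$. \qed

\end{document}
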